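# Strong Convergence Theorems for Strict Pseudocontractions in Reflexive, Strictly Convex Kadec–Klee Spaces by Metric Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a strict pseudocontraction $T$ of a closed convex set into itself has a convex fixed point set, and that $I-T$ is demiclosed, in every real Banach space. It follows that, on a bounded domain containing a common fixed point, the hybrid projection algorithm of Liu, Chang and Wang converges strongly in every reflexive, strictly convex space with the Kadec–Klee property. Neither uniform convexity nor smoothness is needed. These three conditions are also necessary when the mappings are allowed to be strict pseudocontractions for an equivalent norm. A truncated algorithm covers unbounded domains and countable families. For finite families in spaces of nontrivial type, we give an explicit rate for the residuals. The corresponding convergence theorem for nonexpansive mappings is false, even if the space is also 2-uniformly smooth.

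## 1. Introduction

Throughout, $E$ is a real Banach space, $C$ is a nonempty closed convex subset of $E$, and
$$
J(y)=\{j\in E^*:\langle y,j\rangle=\|y\|^2=\|j\|^2\},\qquad y\in E. \tag{1.1}
$$
For $T:C\to C$ we write $F(T)$ for the fixed point set and put $A=I-T$. We call $T$ *nonexpansive* if it is 1-Lipschitz. Given $\lambda\in(0,1)$, we call $T$ a *$\lambda$-strict pseudocontraction* if for all $y,z\in C$ there is $j\in J(y-z)$ with
$$
\langle Ay-Az,j\rangle\ge\lambda\|Ay-Az\|^2. \tag{1.2}
$$
In that case $A$ is $1/\lambda$-Lipschitz. In Hilbert spaces this class goes back to Browder and Petryshyn [1].

In 2003, Nakajo and Takahashi [2] approximated the nearest fixed point of a nonexpansive mapping in a Hilbert space by a hybrid projection method. Xu [3] gave a Banach space version based on generalized projections. In 2008, Matsushita and Takahashi [4] returned to the metric projection $P$ and proved strong convergence, in uniformly convex and smooth spaces, of the scheme
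$$
\begin{aligned}
C_n&=\overline{\operatorname{co}}\{z\in C:\|z-Tz\|\le t_n\|x_n-Tx_n\|\},\\
D_n&=\{z\in C:\langle x_n-z,J(x-x_n)\rangle\ge0\},\\
x_{n+1}&=P_{C_n\cap D_n}x,\qquad x_0=x\in C.
\end{aligned}\tag{1.3}
$$
In 2011, Kang and Wang treated two nonexpansive mappings without the sets $D_n$; see the account in [5].

In 2012, Liu, Chang and Wang [5] took $\lambda_i$-strict pseudocontractions $T_1,\dots,T_N$ with $\mathcal F=\bigcap_iF(T_i)\ne\emptyset$ and studied
$$
\begin{aligned}
x_0&=x\in C,\qquad y_n=\sum_{i=1}^N\alpha_{n,i}T_ix_n,\\
C_n&=\overline{\operatorname{co}}\Big\{z\in C:\sum_{i=1}^N\|z-T_iz\|\le t_n\|x_n-y_n\|\Big\},\\
x_{n+1}&=P_{C_n}x.
\end{aligned}\tag{1.4}
$$
Here and below $\alpha_{n,i}\ge0$, $\sum_i\alpha_{n,i}=1$, $0<t_n<1$ and $t_n\to0$. Their Theorem 3.2 asserts that $x_n\to P_{\mathcal F}x$ when $E$ is uniformly convex and 2-uniformly smooth. Its proof needs the points generating the sets $C_n$ to stay bounded. For unbounded $C$ the assertion can fail (Example 3.11).

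Related theorems were obtained by Kimura and Nakajo [6] for families of nonexpansive mappings, by Dehghan [7] for asymptotically nonexpansive mappings, and by Liu and Chang [8] for strict asymptotic pseudocontractions. In this line of work, uniform convexity supplies Bruck's inequality [9] and the demiclosedness principle, which is due to Browder [10] in the nonexpansive case. The demiclosedness principle of Osilike and Udomene [11] for strict pseudocontractions also assumes uniform convexity, together with $q$-uniform smoothness. Other iterations for strict pseudocontractions are known to converge under uniform smoothness alone; see Shehu [12].

In this paper we remove both geometric hypotheses of [5]. The main observation is that (1.2), applied to the two parts of a segment with the same functional, controls $A$ along the segment in any norm. To include unbounded domains and countable families, we fix $r>0$ and consider
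$$
\begin{aligned}
Z_n&=\Big\{z\in C:\sum_{i=1}^{N_n}\|z-T_iz\|\le\varepsilon_n\Big\},\\
W_n&=\{z\in Z_n:\|z-x\|\le\operatorname{dist}(x,Z_n)+r\},\qquad C_n=\overline{\operatorname{co}}\,W_n,\\
x_{n+1}&=\text{a point of }C_n\text{ nearest to }x,\qquad x_0=x\in C.
\end{aligned}\tag{1.5}
$$
Here $\varepsilon_n\ge0$. We take $N_n=N$ for a family of $N$ mappings and $N_n\to\infty$ for an infinite family. For a finite family on a bounded set, the choices $r\ge\operatorname{diam}C$ and $\varepsilon_n=t_n\|x_n-y_n\|$ give exactly (1.4).

We prove that, if $\mathcal F\neq\emptyset$ and $\varepsilon_n\to0$, then (1.5) converges strongly to $P_{\mathcal F}x$ in every reflexive, strictly convex Kadec–Klee space (Theorem 3.4). Each $T_i$ may satisfy (1.2) for its own equivalent norm. For that class of mappings, these are exactly the spaces in which (1.4) always converges to a unique nearest common fixed point on bounded sets (Theorem 3.7). For finite families satisfying (1.2) in the given norm, a uniform rate for the residuals exists exactly when $E$ has nontrivial type (Theorem 3.8). Finally, Example 3.9 shows that the convergence theorem has no analogue for nonexpansive mappings. It therefore cannot be obtained by the reduction to nonexpansive mappings used in [5].

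## 2. Preliminaries

We use $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. A functional $f\in E^*$ *norms* $v\ne0$ if $\|f\|=1$ and $f(v)=\|v\|$, that is, if $\|v\|f\in J(v)$.

The space $E$ is *strictly convex* if its unit sphere contains no nontrivial segment. It has the *Kadec–Klee property* if $z_n\rightharpoonup z$ and $\|z_n\|\to\|z\|$ imply $z_n\to z$. Its moduli of convexity and smoothness are
$$
\begin{aligned}
\delta_E(s)&=\inf\{1-\|y+z\|/2:\ \|y\|,\|z\|\le1,\ \|y-z\|\ge s\},\\
\rho_E(s)&=\sup\{(\|y+z\|+\|y-z\|)/2-1:\ \|y\|=1,\ \|z\|\le s\}.
\end{aligned}
$$
The space is *uniformly convex* if $\delta_E>0$ on $(0,2]$, and *2-uniformly smooth* if $\rho_E(s)=O(s^2)$. Uniformly convex spaces are reflexive, strictly convex and Kadec–Klee.

We say that $E$ has *type* $q\in(1,2]$ with constant $\tau\ge1$ if
$$
\mathbb E\Big\|\sum_k\pm v_k\Big\|^q\le\tau^q\sum_k\|v_k\|^q
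$$
for every finite family $\{v_k\}\subset E$, where the signs are independent and uniform. It has *nontrivial type* if this holds for some $q$ and $\tau$. Every 2-uniformly smooth space has type 2.

The set $C$ is *boundedly weakly compact* if its intersection with each closed ball is weakly compact. This is automatic when $E$ is reflexive. If $E$ is reflexive and strictly convex, each $x\in E$ has a unique nearest point $P_Cx$ in $C$.

Since $\|v-a\|^2\ge\|v\|^2-2\langle a,j\rangle$ for $j\in J(v)$, a sufficient condition for (1.2) is
$$
\|Ty-Tz\|^2\le\|y-z\|^2-2\lambda\|Ay-Az\|^2,\qquad y,z\in C. \tag{2.1}
$$

Our convergence proof needs only the following weakening of (1.2).

**Definition 2.1.** A continuous mapping $T:C\to C$ satisfies *condition (S)* if for each $R>0$ there is a continuous strictly increasing function $\psi_R:[0,\infty)\to[0,\infty)$, with $\psi_R(0)=0$, having the following property. Whenever $y,z\in C$ and $0<\|y-z\|<R$, some $f$ norming $y-z$ satisfies
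$$
f(Ay-Az)\ge\psi_R(\|Ay-Az\|). \tag{2.2}
$$
We denote by $\mathcal S(C)$ the class of mappings that satisfy (S) for some equivalent norm on $E$.

A $\lambda$-strict pseudocontraction satisfies (S) with $\psi_R(s)=\lambda s^2/R$. A nonexpansive mapping in a uniformly convex space also satisfies (S). Indeed, put $v=y-z$, $w=Ty-Tz$ and $a=v-w$. Then $\|a\|\le2\|v\|$, and
$$
f(a)\ge2\|v\|-\|v+w\|\ge2\|v\|\,\delta_E(\|a\|/\|v\|)\ge\|a\|\,\delta_E(\min\{1,\|a\|/R\}).
$$
Since $\delta_E$ is continuous and nondecreasing on $[0,1]$, this has the form (2.2).

Besides the theorems of Mazur and Eberlein–Šmulian, we use the following classical results.

**Lemma 2.2** (James; see [13]). *If every $f\in E^*$ attains its norm on the unit ball, then $E$ is reflexive.*

**Lemma 2.3** (Bessaga–Pełczyński; see [13]). *A weakly null sequence that is bounded away from zero in norm has a basic subsequence.*

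**Lemma 2.4** (see [14]). *If $E$ has no nontrivial type, then for all $m\ge1$ and $\eta\in(0,1)$ there are $e_1,\dots,e_m\in E$ such that*
$$
(1-\eta)\sum_k|a_k|\le\Big\|\sum_ka_ke_k\Big\|\le\sum_k|a_k|\qquad(a\in\mathbb R^m).
$$

**Lemma 2.5** (see [15]). *Every reflexive space has an equivalent locally uniformly convex norm. Such a norm is strictly convex and has the Kadec–Klee property.*

## 3. Main Results

The first three lemmas hold in an arbitrary real Banach space. We begin by showing that the choice of functional in (2.2) does not matter. This is what allows us to dispense with smoothness.

**Lemma 3.1.** *Let $T:C\to C$ satisfy (S), and let $y,z\in C$ with $0<\|y-z\|<R$. Then (2.2) holds for every $f$ norming $y-z$.*

*Proof.* Put $v=y-z$ and $a=Ay-Az$. For $t\in(0,1)$, the points
$$
y_t=(1-t)y+tTy,\qquad z_t=(1-t)z+tTz
$$
lie in $C$, and $y_t-z_t=v-ta$. For small $t$ we have $0<\|v-ta\|<R$, so (S) provides a functional $f_t$ for the pair $y_t,z_t$. If $f$ norms $v$, then
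$$
\|v\|-tf(a)\le\|v-ta\|=f_t(v-ta)\le\|v\|-tf_t(a).
$$
Hence
$$
f(a)\ge f_t(a)\ge\psi_R(\|Ay_t-Az_t\|)-\|Ay_t-Az_t-a\|.
$$
Now let $t\to0$ and use the continuity of $A$ and $\psi_R$. ∎

**Lemma 3.2.** *Let $T:C\to C$ satisfy (S). If $y,z\in C$, $\|y-z\|<R$ and $m$ lies on the segment $[y,z]$, then*
$$
\psi_R(\|Ay-Am\|)+\psi_R(\|Am-Az\|)\le\|Ay-Az\|. \tag{3.1}
$$
*In particular, a $\lambda$-strict pseudocontraction satisfies*
$$
\lambda\|Ay-Am\|^2\le\|y-z\|\,\|Ay-Az\|. \tag{3.2}
$$

*Proof.* We may assume $y\ne z$. Let $f$ norm $y-z$. Each of $y-m$ and $m-z$ is either zero or normed by $f$. By Lemma 3.1,
$$
\psi_R(\|Ay-Am\|)\le f(Ay-Am),\qquad\psi_R(\|Am-Az\|)\le f(Am-Az).
$$
Adding gives (3.1). For (3.2), take $\psi_R(s)=\lambda s^2/R$ and let $R\downarrow\|y-z\|$. ∎

Inequality (3.1) takes the place of Bruck's two-point inequality of type $(\gamma)$ [16]. The induction that leads from a two-point estimate to demiclosedness is Browder's [10]; see also [17].

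**Lemma 3.3** (demiclosedness principle). *Let $T\in\mathcal S(C)$. Then $F(T)$ is closed and convex. If $z_n\in C$, $z_n\rightharpoonup z$ and $z_n-Tz_n\to b$, then $z-Tz=b$.*

*Proof.* The conclusions are unchanged by an equivalent renorming, so we may assume (S) for the given norm. The set $F(T)$ is closed by continuity and convex by (3.1).

Choose $R>\operatorname{diam}\{z_n\}$ and put $\phi(y)=\|Ay-b\|$. Given $\eta_0>0$, define
$$
\eta_k=\tfrac12\min\{\eta_{k-1},\psi_R(\eta_{k-1}/2)\},\qquad k\ge1.
$$
Suppose that $y,y'\in\operatorname{co}\{z_n\}$ and $\phi(y),\phi(y')\le\eta_k$. For $m\in[y,y']$, inequality (3.1) gives
$$
\psi_R(\|Ay-Am\|)\le2\eta_k\le\psi_R(\eta_{k-1}/2),
$$
and therefore
$$
\phi(m)\le\eta_k+\eta_{k-1}/2\le\eta_{k-1}. \tag{3.3}
$$

Take a subsequence $\{w_k\}_{k\ge1}$ of $\{z_n\}$ with $\phi(w_k)\le\eta_k$. For $k<l$, every point of $\operatorname{co}\{w_k,\dots,w_l\}$ lies on a segment from $w_k$ to a point of $\operatorname{co}\{w_{k+1},\dots,w_l\}$. By (3.3) and downward induction on $k$, we get $\phi\le\eta_{k-1}$ on $\operatorname{co}\{w_k,\dots,w_l\}$.

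Thus $\phi\le\eta_0$ on $\operatorname{co}\{w_k:k\ge1\}$. By Mazur's theorem $z$ lies in the norm closure of this set, so $\phi(z)\le\eta_0$. Since $\eta_0$ was arbitrary, $Az=b$. ∎

**Theorem 3.4.** *Let $C$ be a nonempty, closed, convex, boundedly weakly compact subset of a real Banach space $E$. Let $\{T_i\}$ be a finite or countable family in $\mathcal S(C)$, for example a family of $\lambda_i$-strict pseudocontractions, with $\mathcal F=\bigcap_iF(T_i)\ne\emptyset$. Let $x\in C$, $r>0$ and $0\le\varepsilon_n\to0$, and let $M$ be the set of points of $\mathcal F$ nearest to $x$.*

*Then each step of (1.5) can be performed. Every resulting sequence satisfies $\|x_n-x\|\to\operatorname{dist}(x,\mathcal F)$, and each of its subsequences has a further subsequence converging weakly to a point of $M$. Moreover:*

1. *if $E$ is strictly convex, then $M$ is a single point $P_{\mathcal F}x$, and $x_n\rightharpoonup P_{\mathcal F}x$;*
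2. *if $E$ has the Kadec–Klee property, then $\operatorname{dist}(x_n,M)\to0$;*
3. *if $E$ has both properties, then $x_n\to P_{\mathcal F}x$.*

*Proof.* Put $d=\operatorname{dist}(x,\mathcal F)$ and $K=\{z\in C:\|z-x\|\le d+r\}$. The set $K$ is convex and weakly compact.

(I) *The sequence exists and is bounded.* Since $\mathcal F\subset Z_n$, we have $\operatorname{dist}(x,Z_n)\le d$. Hence $\emptyset\ne W_n\subset K$ and $\operatorname{dist}(x,W_n)=\operatorname{dist}(x,Z_n)$. The set $C_n\subset K$ is weakly compact, so it has a point nearest to $x$, and
$$
\|x_{n+1}-x\|\le\operatorname{dist}(x,W_n)\le d. \tag{3.4}
$$
This step does not use the assumption $\varepsilon_n\to0$.

(II) *Weak subsequential limits lie in $\mathcal F$.* Suppose that $x_{n_k+1}\rightharpoonup v\notin\mathcal F$. By Lemma 3.3, $\mathcal F$ is closed and convex, so there is $f\in E^*$ with $f(v)>\sup_{\mathcal F}f$. Since $f$ has the same supremum on $W_n$ as on $C_n$, we can choose $z_k\in W_{n_k}$ with
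$$
f(z_k)\ge f(x_{n_k+1})-1/k.
$$
These points lie in $K$. After passing to a subsequence, $z_k\rightharpoonup z$ with $f(z)\ge f(v)$.

For each fixed $i$ and all large $k$ we have $\|z_k-T_iz_k\|\le\varepsilon_{n_k}$. Lemma 3.3 gives $z\in\mathcal F$, which contradicts the choice of $f$.

(III) *Identification of the limit.* This step is standard; compare [4, 18]. Every subsequence of $\{x_n\}\subset K$ has a weakly convergent subsequence, say $x_{n_k}\rightharpoonup v$. By (II) and (3.4),
$$
d\le\|v-x\|\le\liminf_k\|x_{n_k}-x\|\le\limsup_k\|x_{n_k}-x\|\le d.
$$
Thus $v\in M$, and $\|x_n-x\|\to d$ along the whole sequence.

If $E$ is strictly convex, the convex set $\mathcal F$ has at most one nearest point, which proves (1). If $E$ has the Kadec–Klee property, the last display gives $x_{n_k}-x\to v-x$, which proves (2). Assertion (3) follows from (1) and (2). ∎

**Corollary 3.5.** *Let $E$ be reflexive and strictly convex, with the Kadec–Klee property. Let $T_1,\dots,T_N\in\mathcal S(C)$ be Lipschitz mappings with $\mathcal F\ne\emptyset$. In particular, each $T_i$ may be a strict pseudocontraction for the given norm or for an equivalent one. Then (1.5) with $\varepsilon_n=t_n\|x_n-y_n\|$ converges strongly to $P_{\mathcal F}x$. If $C$ is bounded, so does (1.4).*

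*Proof.* By (3.4), $\{x_n\}$ is bounded. Hence $\{y_n\}$ is bounded and $\varepsilon_n\to0$. Apply Theorem 3.4, taking $r>\operatorname{diam}C$ for the last assertion. ∎

For bounded $C$, Corollary 3.5 contains [5, Theorem 3.2]. By the discussion after Definition 2.1, it also contains the theorem of Kang and Wang on such sets.

**Corollary 3.6.** *Every reflexive space $E$ has an equivalent norm $|\cdot|$ with the following property. Let $\{T_i\}$ be a finite or countable family of strict pseudocontractions, for the original norm, of a closed convex set $C\subset E$, with $\mathcal F\ne\emptyset$. Then (1.5), performed in the norm $|\cdot|$ with $\varepsilon_n\to0$, converges strongly to a point of $\mathcal F$.*

*Proof.* The class $\mathcal S(C)$ is invariant under equivalent renorming. Combine Lemma 2.5 with Theorem 3.4. ∎

The spaces in Corollary 3.5 are familiar from best approximation theory: they are those in which the nearest point problem for closed convex sets is well posed [19]. To prove a converse of the corollary, we need more than a divergent minimizing sequence. The divergence must occur for the exact projections in (1.4).

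**Theorem 3.7.** *For a real Banach space $E$, the following are equivalent.*

(a) *$E$ is reflexive, strictly convex and has the Kadec–Klee property.*

(b) *Let $C\subset E$ be any bounded closed convex set, and let $T_1,\dots,T_N:C\to C$ be any mappings with $\mathcal F\ne\emptyset$, each a strict pseudocontraction for some equivalent norm. Then every $x\in C$ has a unique nearest point in $\mathcal F$, and (1.4) is well defined and converges strongly to that point.*

*If (a) fails, then (b) fails for a single affine mapping and a single initial point, whatever the choice of $\{t_n\}$.*

*Proof.* Corollary 3.5 shows that (a) implies (b). We construct a counterexample to (b) whenever (a) fails.

(I) *Suppose that $E$ is not reflexive or not strictly convex.* There is $f\in E^*$ with $\|f\|=1$ for which the set $\{z:\|z\|=f(z)=1\}$ is not a singleton. In the first case this follows from Lemma 2.2. In the second, take $f$ norming the midpoint of a segment in the unit sphere.

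Let $H=\{z:f(z)=1,\ \|z\|\le2\}$, choose $e\in H$, and put
$$
C=H-[0,1]e,\qquad Tz=z+(1-f(z))e.
$$
The set $C$ is bounded, closed and convex, and contains $0$. Also $T(C)=F(T)=H$. The mapping $T$ satisfies (2.1), with $\lambda=1/2$, for the equivalent norm
$$
|y|=\big(f(y)^2+\|y-f(y)e\|^2\big)^{1/2}.
$$
Since $\operatorname{dist}(0,H)=1$, the point $x=0$ does not have a unique nearest fixed point.

(II) *Suppose that $E$ is reflexive and strictly convex but not Kadec–Klee. We construct $T$.* There are unit vectors $w_k\rightharpoonup p$ with $\|p\|=1$ and $\inf_k\|w_k-p\|>0$. Let $f$ norm $p$.

By Lemma 2.3 we may assume that $\{w_k-p\}_{k\ge1}$ is basic. The closed spans of its tails have intersection $\{0\}$, so after deleting finitely many terms, $p$ lies outside its closed span. Passing to a further subsequence, we also arrange that $|f(w_k-p)|\le2^{-k}$. Then
$$
v_0=-p,\qquad v_k=(1-2^{-k})(w_k-p)\quad(k\ge1)
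$$
is a seminormalized basis of a closed subspace $Y$. Let $v_k^*$ be its coordinate functionals.

The operator $y\mapsto y+\big(\sum_{k\ge1}2^{-k}v_k^*(y)\big)v_0$ is an automorphism of $Y$, because it is the identity plus a bounded operator of square zero. It sends $\{v_k\}$ to the basis
$$
u_0=-p,\qquad u_k=(1-2^{-k})w_k-p\quad(k\ge1).
$$
Write $y=\sum_kc_k(y)u_k$. There is a constant $\kappa$ such that, for all $k\ge0$ and $y\in Y$,
$$
|c_k(y)|\le\kappa\|y\|,\quad\|u_k\|\le2,\quad\|p+u_k\|=1-2^{-k},\quad|f(u_k)|\le2^{1-k}. \tag{3.5}
$$

Define bounded operators on $Y$ by $Ly=\sum_k4^{-k}c_k(y)u_k$ and $S=I-L$. The multipliers $(1-4^{-k})^n$ of $S^n$ lie in $[0,1]$ and are monotone in $k$. Summation by parts therefore gives $\sup_n\|S^n\|<\infty$. By Minkowski's inequality,
$$
\Big(\sum_{n\ge0}\|LS^ny\|^2\Big)^{1/2}\le2\kappa\|y\|\sum_{k\ge0}4^{-k}\Big(\sum_{n\ge0}(1-4^{-k})^{2n}\Big)^{1/2}\le4\kappa\|y\|.
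$$
Consequently
$$
|y|^2=\sup_{n\ge0}\|S^ny\|^2+\sum_{n\ge0}\|LS^ny\|^2
$$
defines a norm on $Y$ with $\|y\|\le|y|\le c\|y\|$ for some $c\ge1$. It satisfies
$$
|Sy|^2\le|y|^2-\|Ly\|^2\le|y|^2-c^{-2}|Ly|^2. \tag{3.6}
$$
The formula $z\mapsto\inf_{y\in Y}(|y|+c\|z-y\|)$ extends it to an equivalent norm on $E$.

Put
$$
C=\{p+y:\ y\in Y,\ |y|\le2c\},\qquad T(p+y)=p+Sy.
$$
By (3.6) and (2.1), $T$ maps $C$ into itself and is a strict pseudocontraction for $|\cdot|$. Since $L$ is injective, $F(T)=\{p\}$. The set $C$ contains every $p+u_k$, and in particular the point $x=p+u_0=0$.

(III) *The sequence (1.4) does not converge to $p$.* For $\varepsilon>0$, the set
$$
Z(\varepsilon)=\{z\in C:\|z-Tz\|\le\varepsilon\}=\{p+y\in C:\|Ly\|\le\varepsilon\}
$$
is closed and convex. Let $p+y$ be its point of least norm, and let $k\ge0$ be the least integer with $2\cdot4^{-k}\le\varepsilon$. Then $p+u_k\in Z(\varepsilon)$, so
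$$
1+f(y)\le\|p+y\|\le1-2^{-k}.
$$
In particular $y\ne0$. If $\varepsilon\le2$, the choice of $k$ gives $|f(y)|\ge2^{-k}\ge\sqrt{\varepsilon/8}$.

On the other hand, (3.5) gives $|c_l(y)|\le\kappa\min\{\|y\|,4^l\varepsilon\}$. Hence
$$
|f(y)|\le2\kappa\sum_{l\ge0}\min\{2^{-l}\|y\|,2^l\varepsilon\}\le8\kappa\sqrt{\varepsilon\|y\|}.
$$
For the last inequality, note that every term is at most $\sqrt{\varepsilon\|y\|}$, and that the sum splits into two geometric progressions with ratios $2$ and $1/2$. Comparing the two bounds, we obtain
$$
\|y\|\ge\frac1{512\kappa^2}\qquad(0<\varepsilon\le2). \tag{3.7}
$$

In (1.4) we have $C_n=Z(\varepsilon_n)$ with $\varepsilon_n=t_n\|x_n-Tx_n\|$. By induction, $x_n\ne p$ and $\varepsilon_n>0$ for all $n$. Since $C$ is bounded, $\varepsilon_n\to0$. Now (3.7) shows that $\liminf_n\|x_n-p\|>0$. ∎

We turn to the size of the residuals. Approximating a convex combination by an empirical mean is Maurey's method. It underlies Bruck's argument in [9], which Freund and Kohlenbach [20] made quantitative for nonexpansive mappings in terms of a modulus of uniform convexity. With (3.2), no such modulus is needed.

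**Theorem 3.8.** (a) *Let $E$ have type $q\in(1,2]$ with constant $\tau$, and let $C$ be boundedly weakly compact. Let $T_1,\dots,T_N:C\to C$ be $\lambda_i$-strict pseudocontractions for the given norm, with $\mathcal F\ne\emptyset$. Put $\lambda=\min_i\lambda_i$ and $d=\operatorname{dist}(x,\mathcal F)$. Then (1.5) with $\varepsilon_n=t_n\|x_n-y_n\|$ satisfies*
$$
\max_i\|x_{n+1}-T_ix_{n+1}\|\le\frac{6\tau(d+r)}{\lambda}\Big(1+\log_{16}\frac1{t_n}\Big)^{-(1-1/q)}. \tag{3.8}
$$

(b) *Let $E$ have no nontrivial type. For every $\{t_n\}$ and every $n_0$, there are a compact convex subset $C$ of the unit ball, a $\frac18$-strict pseudocontraction $T:C\to C$ with $F(T)=\{0\}$, and $x\in C$ such that (1.4) gives $\|x_n-Tx_n\|\ge\frac12$ for all $n\le n_0$.*

*Proof.* (a) Fix $i$ and $n$. Put $A=I-T_i$, $D=2(d+r)$ and $\theta=1-1/q\le\frac12$. By (3.4), $\operatorname{dist}(x_n,\mathcal F)\le2d$, so $\|x_n-y_n\|\le2d/\lambda$. Thus $\|Az\|\le Dt_n/\lambda$ on $W_n$, and $\operatorname{diam}W_n\le D$. By continuity it suffices to bound $\|Av\|$ for $v\in\operatorname{co}W_n$.

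Write $v=\mathbb E\xi$, where the random vector $\xi$ takes finitely many values, all in $W_n$. Let $X_k$ be the mean of $2^k$ independent copies of $\xi$, and let $X_k'$ be an independent copy of $X_k$. Then $X_k-X_k'$ is the mean of $2^k$ independent symmetric vectors of norm at most $D$. Jensen's inequality and the type inequality give
$$
\mathbb E\|X_k-v\|\le\mathbb E\|X_k-X_k'\|\le\sigma_k:=\tau D2^{-k\theta}.
$$

Put $a_k=\mathbb E\|AX_k\|$ and $b_k=\lambda a_k/\sigma_k$. The vector $X_{k+1}$ has the same distribution as $(X_k+X_k')/2$. By (3.2) and the Cauchy–Schwarz inequality,
$$
a_{k+1}\le a_k+(2a_k\sigma_k/\lambda)^{1/2}.
$$
Therefore, whenever $b_k\le1$,
$$
b_{k+1}\le\sqrt2\,\big(b_k+\sqrt{2b_k}\big)\le4\sqrt{b_k}.
$$

Let $\Lambda=1+\log_{16}(1/t_n)$, so that $b_0\le t_n=16^{1-\Lambda}$. By induction, $b_k\le16^{1-\Lambda/2^k}\le1$ as long as $2^k\le\Lambda$. For the largest such $k$ we have $2^k>\Lambda/2$, and
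$$
\|Av\|\le a_k+\frac1\lambda\mathbb E\|X_k-v\|\le\frac{2\sigma_k}\lambda\le\frac{3\tau D}\lambda\Lambda^{-\theta}.
$$
This proves (3.8).

(b) Choose $m$ and $\eta\in(0,\frac12)$ with $1/m+2\eta\le\frac12\min_{n\le n_0}t_n$, and take $e_1,\dots,e_m$ from Lemma 2.4. Let $C=\operatorname{co}\{0,e_1,\dots,e_m\}$, and define
$$
S\Big(\sum_ka_ke_k\Big)=\sum_k\max\{a_k-1/m,0\}\,e_k,\qquad T=(1-2\eta)S.
$$
Then $T(C)\subset C$ and $F(T)=\{0\}$.

Write $|\cdot|_1$ for the $\ell_1$ norm of the coefficients. For $y,z\in C$, put $s=Sy-Sz$ and $u=y-z-s$. Corresponding coefficients of $s$ and $u$ never have opposite signs, so $|s|_1+|u|_1=|y-z|_1$. Since $Ay-Az=u+2\eta s$,
$$
\|Ty-Tz\|+\tfrac12\|Ay-Az\|\le(1-\eta)|s|_1+\tfrac12|u|_1\le\|y-z\|.
$$
Squaring gives (2.1) with $\lambda=\frac18$.

For $x=\frac1m\sum_ke_k$ we have $Tx=0$ and $\|x\|\ge\frac12$, whereas $\|e_k-Te_k\|\le1/m+2\eta$. Hence, if $n\le n_0$ and $x_n=x$, then $C_n$ contains every $e_k$, and so $x_{n+1}=x$. The assertion follows by induction. ∎

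In the 2-uniformly smooth spaces of [5], (3.8) holds with exponent $-1/2$. We close with three examples on the hypotheses of Corollary 3.5. In them, $|\cdot|$ is the Euclidean or $\ell_2$ norm, and $\{e_k\}_{k\ge1}$ is the unit vector basis of $\ell_2$.

**Example 3.9** (nonexpansive mappings are not covered). *There is a reflexive, strictly convex, 2-uniformly smooth Kadec–Klee space in which (1.4) fails for a nonexpansive mapping of the unit ball that has a fixed point.*

Let $E=\mathbb R\times\ell_2$, let $Be_k=e_k/(4k)$, and put
$$
\Phi(s,u)=|u|^2+s^2|Bu|^2+g(s),\qquad g(s)=\max\{|s|-1,0\}^2.
$$
The set $U=\{\Phi\le1\}$ is a closed symmetric neighbourhood of $0$, contained in $\{|s|\le2,\ |u|\le1\}$. For $|s|\le2$, half the second derivative of $\Phi-g$ in the direction $(\sigma,h)$ is
$$
|h|^2-3s^2|Bh|^2+|\sigma Bu+2sBh|^2\ \ge\ \tfrac14|h|^2+|\sigma Bu+2sBh|^2. \tag{3.9}
$$
Thus $\Phi$ is convex on this strip. So $U$ is the unit ball of an equivalent norm on $E$, whose unit sphere is $\{\Phi=1\}$. The space is reflexive, and we check the other three properties.

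- On a nontrivial segment in the sphere, both $g$ and $\Phi-g$ would be affine. By (3.9), this forces $h=0$ and then $u=0$. So $g$ would equal $1$ on an interval, which is impossible. Hence the norm is strictly convex.
- If $(s_n,u_n)\rightharpoonup(s,u)$ and all these points lie on the sphere, compactness of $B$ gives $|u_n|\to|u|$. Hence $u_n\to u$, and the norm is Kadec–Klee.
- The derivative $\Phi'$ is Lipschitz on bounded sets, and convexity gives $\Phi'(z)z\ge1$ on the sphere. The derivative of the norm at a point $z$ of the sphere is $\Phi'(z)/(\Phi'(z)z)$, which is therefore Lipschitz there. Hence the norm is 2-uniformly smooth.

Let $V=(I+B^2)^{-1/2}$. It is diagonal, with eigenvalues $\nu_k<1$ tending to $1$. Define $T(s,u)=(|Vu|,Vu)$. Take $z=(s,u)$ and $z'=(s',u')$, and put $h=u-u'$. Then $Tz-Tz'=(\sigma,Vh)$ with $|\sigma|\le|h|$. If $h\ne0$,
$$
\Phi\Big(\frac{Tz-Tz'}{|h|}\Big)\le\frac{|Vh|^2+|BVh|^2}{|h|^2}=1.
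$$
So $\|Tz-Tz'\|\le|h|\le\|z-z'\|$ in all cases. Thus $T$ is a nonexpansive mapping of $U$ into itself, and $F(T)=\{0\}$.

The points $z_k=T(0,e_k)=\nu_k(1,e_k)\in U$ satisfy $Tz_k=\nu_kz_k$. Hence $z_k-Tz_k\to0$, while $z_k\rightharpoonup x:=(1,0)\notin F(T)$. By Mazur's theorem, $x\in\overline{\operatorname{co}}\{z\in U:\|z-Tz\|\le\varepsilon\}$ for every $\varepsilon>0$. Therefore (1.4) gives $x_n=x$ for all $n$.

**Example 3.10** (the Kadec–Klee property cannot be omitted, even if (1.2) holds for the given norm). Equip $E=\mathbb R^2\times\ell_2$ with the equivalent strictly convex norm
$$
\|(w,u)\|^2=|w|^2+\max\{|w|,|u|\}^2+\sum_ku_k^2/k^2,\qquad w=(s,t).
$$
Put $\ell(u)=\sum_ku_k/k$ and $g(s,l)=sl/(5(s+l))$, with $g(0,0)=0$. On $[0,\infty)^2$ the function $g$ is continuous and concave, and $0\le g\le s/5$. Hence
$$
C=\{(s,t,u):\ 0\le s\le1,\ u_k\ge0\text{ for all }k,\ |u|\le\tfrac12,\ 0\le t\le g(s,\ell(u))\}
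$$
is bounded, closed and convex.

The linear mapping $T(s,t,u)=(t/2,0,u)$ sends $C$ into itself. For $z=(w,u)\in E$,
$$
\|z\|^2-\|Tz\|^2\ge\tfrac34|w|^2\ge\tfrac16\|Az\|^2,
$$
so $T$ is a $\frac1{12}$-strict pseudocontraction. Its fixed points are the points of $C$ with $s=0$. For $x=(1,0,0)$ we have $P_{F(T)}x=0$.

For $\varepsilon>0$, let $z=(s,t,u)$ be the point nearest to $x$ in the closed convex set $Z(\varepsilon)=\{y\in C:\|Ay\|\le\varepsilon\}$. Comparison with $(s',0,0)$ for small $s'>0$ shows that $s>0$. We claim that $|u|=\frac12$ whenever $\varepsilon<\frac12$.

On $C$ we have $\|Az\|^2=2Q\ge s^2$, where $Q=(s-t/2)^2+t^2$. So $s<\frac12$ throughout $Z(\varepsilon)$, and on this set the squared distance to $x$ equals
$$
G=2(1-s)^2+2t^2+\sum_ku_k^2/k^2.
$$
Suppose that $|u|<\frac12$. At $(s,\ell(u))$ we have $\partial_sg\ge0$ and $\partial_lg>0$. Choose $a$ with $a\,\partial_lg>5$, and move from $z$ in the direction $(1,5,ake_k)$. The derivative of $g-t$ is positive, and that of $Q$ is $-3s+\frac{23}2t<0$. A short step therefore stays in $Z(\varepsilon)$. But the derivative of $G$ is at most $-4+8s+a/k$, which is negative for large $k$. This contradiction proves the claim.

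In (1.4), the tolerances $t_n\|Ax_n\|$ are thus positive and tend to $0$. By the claim, $\|x_n-P_{F(T)}x\|\ge\frac12$ for all large $n$.

**Example 3.11** (the truncation in (1.5) cannot be omitted). Let $C=E=\ell_2$, $K=\overline{\operatorname{co}}\{\pm e_k/k:k\ge1\}$ and $T=I-P_K$. Since $P_K$ is firmly nonexpansive, (2.1) holds with $\lambda=\frac12$. Also $F(T)=\{0\}$.

For $k\ge2$, the functional $\langle\cdot,e_1\pm ke_k\rangle$ attains its maximum over $K$ at $\pm e_k/k$. Hence the points $z_k^\pm=e_1\pm(k+1/k)e_k$ satisfy
$$
z_k^\pm-Tz_k^\pm=P_Kz_k^\pm=\pm e_k/k.
$$
Their midpoint is $e_1$. Starting from $x=e_1$, algorithm (1.4) therefore gives $x_n=e_1\notin F(T)$ for all $n$.

**Remark 3.12.** Lemma 3.3 also shows that every $T\in\mathcal S(C)$ has a fixed point when $C$ is weakly compact, in any Banach space. By Deimling's theorem [21], a continuous mapping $G:C\to C$ has a fixed point if there is $c<1$ such that, for all $y,z\in C$, some $j\in J(y-z)$ satisfies $\langle Gy-Gz,j\rangle\le c\|y-z\|^2$. This gives points $z_n=\frac1nx+(1-\frac1n)Tz_n$. Then $z_n-Tz_n\to0$, and Lemma 3.3 applies to a weakly convergent subsequence. For nonexpansive mappings, the corresponding statement is false by Alspach's example [22]. The recent preprint [23] establishes it in reflexive spaces. We have not used that result.

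**Remark 3.13.** The necessity in Theorem 3.7 uses mappings that are strict pseudocontractions for an equivalent norm. When (1.2) is required for the given norm, Example 3.10 shows that the Kadec–Klee property cannot simply be deleted, but we do not claim that convergence fails in every space without it. Nor do we claim that the order of the bound (3.8) is optimal.
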